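\documentclass[11pt,a4paper,fleqn,leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,lmodern}
\newcommand{\sneg}{\mathord{\sim}}
\newcommand{\BPDL}{\mathbf{BPDL}}
\newcommand{\PDL}{\mathbf{PDL}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\nin}{\mathrm{in}}
\newcommand{\nout}{\mathrm{out}}
\newcommand{\clash}{\mathsf{clash}}
\newcommand{\dirty}{\mathsf{dirty}}
\newcommand{\bad}{\mathsf{bad}}
\newcommand{\fit}{\mathsf{fit}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}

\title{\bf Persistence and positivity in propositional dynamic logic with Belnapian truth values}
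\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{small}
\paragraph{Abstract.} A formula of $\BPDL$, propositional dynamic logic with Belnapian truth values, is persistent if it stays true when information is added to states. We ask what is lost if such formulas must be written in the positive fragment. We give persistent formulas of size polynomial in $n$ (over a vocabulary growing with $n$) that are positive but for one classical negation, and whose positive equivalents all have size $2^{\Omega(2^n/n)}$. Over the class of all models, doubly exponential size always suffices. Over terminating models, and also within the test-free language, a persistent formula with one negation may have no positive equivalent at all. The results hold equally for monotone formulas of classical $\PDL$.
\end{small}

\section{Introduction}
The logic $\BPDL$, introduced by Sedl\'ar \cite{Sedlar}, is a version of propositional dynamic logic $\PDL$ whose programs act on possibly incomplete and inconsistent bodies of information. A state may support an atom $p$, its strong negation $\sneg p$, both, or neither. States are therefore ordered by how much they say. This order was central for Belnap \cite{Belnap}, whose connectives are monotone in it: an answer that is supported once is not withdrawn when further reports arrive. Formulas with this property are called \emph{persistent}.

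$\BPDL$ deliberately goes beyond Belnap's connectives. It is built on the modal logic $\mathbf{BK}$ of Odintsov and Wansing \cite{OW}, because specifications of programs call for an implication that obeys Modus ponens. With implication comes a classical negation $\neg$, and programs can then test for the \emph{absence} of information. They can check that a database is consistent, for instance, before relying on it. Such tests obviously express non-persistent properties. But are they of any use to someone who only wants to express persistent ones?

We show that even a single negation is. The point of comparison is the \emph{positive} fragment (Section \ref{sec:positive}), whose formulas are persistent by their shape. Call a formula \emph{almost positive} if one occurrence of $\neg$ is all that keeps it out of this fragment. Our main results are the following.
\begin{itemize}
\item There are persistent, almost positive formulas of size $O(n^7)$, with $O(n^2)$ atoms and $n$ atomic programs, whose positive equivalents all have size $2^{\Omega(2^n/n)}$ (Section \ref{sec:succinctness}).
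\item Some almost positive formula is persistent on terminating models, i.e., those without infinite paths, but has no positive equivalent even on finite trees (Section \ref{sec:undefinability}).
\item Some persistent, almost positive, test-free formula has no positive test-free equivalent (Section \ref{sec:undefinability}).
\end{itemize}
The first bound is of the right order: a formula of size $n$ that is persistent on all models has a positive equivalent of size $2^{2^{O(n)}}$ (Appendix \ref{app:upper}). Everything transfers to classical $\PDL$, where persistence becomes monotonicity in all atoms. In particular, Lyndon interpolants in $\PDL$ may have to be doubly exponentially larger than Craig interpolants, and Lyndon's positivity theorem fails for $\PDL$ on finite trees. Basic facts about $\PDL$ \cite{HKT} are used freely, and $\BPDL$ is recalled in Section \ref{sec:bpdl}.

Monotone and positive formulas were first compared by Lyndon \cite{Lyndon}, and Langholm \cite{Langholm} studies persistence in partial logic. The two notions agree up to equivalence in basic modal logic \cite{Rijke} and in the $\mu$-calculus \cite{DH}. They differ in first-order logic on finite structures \cite{AG} and on finite words \cite{Kuperberg}, and in the modal logics between $\mathbf{K4.3}$ and $\mathbf{S4.3}$ \cite{Dvorkin}. For $\PDL$ itself, Borzechowski et al.\ \cite{BGHRTV} have established Craig interpolation, and Gattinger \cite{Gattinger} has refuted it for the test-free fragment. The latter result does not settle positivity, which may hold in the absence of interpolation \cite{Dvorkin}. We know of no earlier doubly exponential gap between monotone and positive formulas of $\PDL$, nor of earlier counterexamples to positivity for its terminating models or its test-free fragment.

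Two of our tools are borrowed. All three examples follow a design used by Kuperberg \cite{Kuperberg}: a formula accepts outright if it finds too much information, and otherwise performs a check that is easy because little ambiguity is left. The size estimate adapts the nested walks and separators used in lower bounds for regular expressions \cite{McN,EZ,GH}. Doubly exponential bounds are known there for complement and intersection \cite{GN}. They do not apply to our problem, since positive formulas may contain conjunctions, boxes and nested tests, and since the short formula has to be persistent.

\section{Dynamic logic with Belnapian truth values}\label{sec:bpdl}
We recall the semantics of $\BPDL$ and introduce persistence. Programs and formulas are generated from atomic programs $a$ and atoms $p$ by
\begin{align*}
\alpha & ::= a \mid \alpha;\alpha \mid \alpha\cup\alpha \mid \alpha^{\ast} \mid \phi?\\
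\phi & ::= p \mid \bot \mid \sneg\phi \mid \phi\land\phi \mid \phi\lor\phi \mid \phi\to\phi \mid [\alpha]\phi \mid \dia{\alpha}\phi.
\end{align*}
We put $\neg\phi=\phi\to\bot$ and $\top=\sneg\bot$. The \emph{size} of a formula is the number of nodes of its syntax tree.

\begin{definition}[\cite{Sedlar}]\label{def:model}
A \emph{model} $\M=\langle S,R,V^+,V^-\rangle$ consists of a non-empty set $S$ of states, a binary relation $R_a$ on $S$ for each atomic program, and sets $V^+(p),V^-(p)\subseteq S$ for each atom. Verification $\models^+$, falsification $\models^-$ and the relations $R_\alpha$ are determined as follows.
\begin{enumerate}
\item $x\models^{\pm}p$ iff $x\in V^{\pm}(p)$, and $x\models^{\pm}\sneg\phi$ iff $x\models^{\mp}\phi$. Every state falsifies $\bot$ and none verifies it.
\item With respect to $\models^+$, the operators $\land,\lor,\to,[\alpha],\dia{\alpha}$ obey the classical truth conditions.
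\item A state falsifies $\phi\land\psi$, $\phi\lor\psi$, $\phi\to\psi$, $[\alpha]\phi$, $\dia{\alpha}\phi$ iff it verifies, respectively, $\sneg\phi\lor\sneg\psi$, $\sneg\phi\land\sneg\psi$, $\phi\land\sneg\psi$, $\dia{\alpha}\sneg\phi$, $[\alpha]\sneg\phi$.
\item The operators $;$, $\cup$ and $^{\ast}$ denote composition, union and reflexive transitive closure, and $R_{\phi?}=\{\langle x,x\rangle\mid x\models^+\phi\}$.
\end{enumerate}
\end{definition}

A \emph{literal} is a formula $p$ or $\sneg p$, and the \emph{label} of a state is the set of literals it verifies. Any set of literals may be a label, and we describe models by giving their edges and labels.

\begin{definition}
We write $\M\sqsubseteq\M'$ if the two models have the same states and the same relations $R_a$, and the label of each state in $\M$ is included in its label in $\M'$. A formula $\phi$ is \emph{persistent} on a class of models if $x\models^+_{\M}\phi$ implies $x\models^+_{\M'}\phi$ for all $\M\sqsubseteq\M'$ in the class. Two formulas are \emph{equivalent} on a class if the same states verify them in each of its models. If no class is mentioned, the class of all models is meant.
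\end{definition}

Like entailment in $\BPDL$, these notions concern verification. Questions about the falsification of $\phi$ are questions about the verification of $\sneg\phi$.

By Definition \ref{def:model}, strong negations can be pushed inwards until they stand only before atoms and $\bot$. This gives an equivalent formula of linear size. If $p$ and $\sneg p$ are now read as unrelated atoms, then such formulas are just the formulas of classical $\PDL$, models are Kripke models, and persistence is monotonicity in all atoms. This is how our results transfer to $\PDL$. It also shows that verification is invariant under label-preserving bisimulations, and so under unravelling and under taking generated submodels.

\begin{example}
The formula $\neg\sneg p$, which expresses the justification of a default rule in \cite{Sedlar}, is not persistent. Neither is the consistency statement $\neg(p\land\sneg p)$. Dropping $\to$ from the language does not help, as $[p?]q$ is equivalent to $p\to q$.
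\end{example}

\begin{example}\label{ex:while}
The formula $\dia{((\neg p)?;a)^{\ast}}p$ says that the loop `execute $a$ while there is no support for $p$' can terminate. New information may disable some executions of the loop, but only by making it stop earlier. The formula is persistent, and it is equivalent to $\dia{a^{\ast}}p$.
\end{example}

\section{Positive formulas}\label{sec:positive}
\begin{definition}
\emph{Positive} formulas $\theta$ are given by
\begin{align*}
\theta & ::= \bot\mid\top\mid p\mid\sneg p\mid\theta\land\theta\mid\theta\lor\theta\mid\dia{\pi}\theta\mid[\rho]\theta\\
\pi & ::= a\mid\pi;\pi\mid\pi\cup\pi\mid\pi^{\ast}\mid\theta?\\
\rho & ::= a\mid\rho;\rho\mid\rho\cup\rho\mid\rho^{\ast}\mid(\neg\theta)?
\end{align*}
A formula is \emph{almost positive} if it results from a positive formula by replacing one occurrence of $\top$ with $\neg\theta$, where $\theta$ is positive.
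\end{definition}

The negation in the last line only cancels the implication implicit in a box, since $[(\neg\theta)?]\theta'$ is equivalent to $\theta\lor\theta'$. In classical terms, the positive formulas are the negation normal forms of those in which all atoms have positive polarity.

The \emph{components} of $\theta\land\theta'$ and $\theta\lor\theta'$ are $\theta$ and $\theta'$. The components of $\dia{\pi}\theta$ are $\theta$ and all $\tau$ such that $\tau?$ is an outermost test of $\pi$. Those of $[\rho]\theta$ are $\theta$ and all $\tau$ such that $(\neg\tau)?$ is an outermost test of $\rho$. Literals and constants have \emph{height} $0$. The height of any other positive formula is one more than the greatest height of its components.

It will be convenient to view programs as graphs in the usual way \cite{Thompson}.

\begin{definition}
A \emph{part} of $\alpha$ is an occurrence of a subprogram of $\alpha$ that is not inside a tested formula. The \emph{length} $\|\alpha\|$ is the number of parts. The \emph{control graph} $G(\alpha)$ has two nodes $\nin(\beta)$ and $\nout(\beta)$ for each part $\beta$, and the following edges:
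\begin{itemize}
\item if $\beta$ is atomic or a test, an edge $\nin(\beta)\to\nout(\beta)$ marked $\beta$;
\item if $\beta=\gamma;\delta$, edges $\nin(\beta)\to\nin(\gamma)$, $\nout(\gamma)\to\nin(\delta)$ and $\nout(\delta)\to\nout(\beta)$;
\item if $\beta=\gamma_1\cup\gamma_2$, edges $\nin(\beta)\to\nin(\gamma_i)$ and $\nout(\gamma_i)\to\nout(\beta)$ for $i=1,2$;
\item if $\beta=\gamma^{\ast}$, edges from each of $\nin(\beta),\nout(\gamma)$ to each of $\nin(\gamma),\nout(\beta)$.
\end{itemize}
\end{definition}

A \emph{run} of $\alpha$ in a model is a finite sequence of pairs (node, state) that follows the edges of $G(\alpha)$. An edge marked $a$ moves the state along $R_a$. Other edges leave it unchanged, and an edge marked $\phi?$ requires it to verify $\phi$. Thus $R_\alpha xy$ iff a run leads from $(\nin(\alpha),x)$ to $(\nout(\alpha),y)$. Such a run is a \emph{witness} for $\dia{\alpha}\phi$ at $x$ if $y\models^+\phi$, and a \emph{counterexample} to $[\alpha]\phi$ at $x$ if $y\not\models^+\phi$.

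\begin{lemma}\label{lem:pospers}
Positive formulas are persistent.
\end{lemma}
\begin{proof}
Induction on height. Let $\M\sqsubseteq\M'$. By the induction hypothesis (IH) for the components, a witness for $\dia{\pi}\theta$ in $\M$ is a witness in $\M'$, and a counterexample to $[\rho]\theta$ in $\M'$ is a counterexample in $\M$. The other cases are immediate.
\end{proof}

The converse holds up to equivalence, as the interpolation theorem of \cite{BGHRTV} leads one to expect. We need it only as a yardstick for the lower bound.

\begin{proposition}\label{prop:upper}
Every formula of size $n$ that is persistent on all models is equivalent to a positive formula of size $2^{2^{O(n)}}$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\section{Succinctness}\label{sec:succinctness}
The negation in Example \ref{ex:while} could be removed at no cost. We now construct formulas in which its removal costs two exponentials.

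Think of an $n$-bit register and of programs $a_1,\dots,a_n$ that flip its bits. Each state is a database that records the bits and their pairwise sums, possibly with gaps and contradictions. Our formula says that either the records conflict too much, or some execution reaching $q$ is recorded correctly. A program that can test for the absence of conflicts may trust the database and forget the register. A positive program cannot. We will see that it has to keep the contents of the register in its control graph.

Fix $n\geq2$. The \emph{cube} is the graph on $\mathbb{Z}_2^n$ in which $u$ is adjacent to $u+e_i$ for each unit vector $e_i$. Let $A=a_1\cup\dots\cup a_n$. A word $w$ over $a_1,\dots,a_n$ is identified with the composition of its letters, and $\bar w$ is the sum of the corresponding unit vectors. For empty $w$, $\dia{w}\phi$ is $\phi$.

Let $\mathcal{I}$ consist of the subsets of $\{1,\dots,n\}$ with one or two elements, written $i$ and $ij$. For $u\in\mathbb{Z}_2^n$, let $u(I)\in\mathbb{Z}_2$ be the sum of the coordinates of $u$ in $I$. We use atoms $q$ and $p_I$ ($I\in\mathcal{I}$), and write $p_I^1$ for $p_I$ and $p_I^0$ for $\sneg p_I$. Put
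\[ L(u)=\{p_I^{u(I)}\mid I\in\mathcal{I}\},\qquad L_J(u)=\{p_I^{u(I)}\mid I\in\mathcal{I},\ I\subseteq J\}. \]

\begin{definition}
A state \emph{carries} $u$ if its label includes $L(u)$. A path $x_0b_1x_1\dots b_mx_m$ in a model, with $m\geq0$ and $b_t\in\{a_1,\dots,a_n\}$, is \emph{$u$-correct} if each $x_t$ carries $u+\overline{b_1\dots b_t}$ and $x_m\models^+q$.
\end{definition}

We say that $x$ \emph{sees $p_I^c$ within $k$ steps} if $x\models^+\dia{w}p_I^{c+\bar w(I)}$ for some $w$ with $|w|\leq k$. Conflicts between nearby records are described by the positive formulas
\begin{align*}
\clash_k(I) &= \bigwedge_{c\in\mathbb{Z}_2}\ \bigvee_{|w|\leq k}\dia{w}p_I^{c+\bar w(I)},\\
\dirty &= \bigvee_{i}\clash_1(i),\\
\bad &= \bigvee_{i<j}\big(\clash_3(i)\land\clash_3(j)\land\clash_3(ij)\big)\\
&\qquad\lor\big(\dirty\land\dia{A}(\dirty\land\dia{A}\dirty)\big).
\end{align*}
States are called \emph{dirty} or \emph{bad} accordingly, and \emph{clean} if they are not dirty. Next, let
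\[ \fit_i^c=\bigwedge_{I\in\mathcal{I}}\ \bigvee_{v}\ \bigwedge L_{I\cup\{i\}}(v), \]
where $v$ ranges over the at most four vectors that vanish outside $I\cup\{i\}$ and have $v(i)=c$. A state carrying $u$ verifies $\fit_i^{u(i)}$. For $w=b_1\dots b_m$ with $1\leq m\leq3$, let
\[ \beta_{i,c,w}=(p_i^c\land g)?;\,b_1;\,\fit_i^{c_1}?;\,\dots;\,b_m;\,\fit_i^{c_m}?, \]
where $c_t=c+\overline{b_1\dots b_t}(i)$, and $g$ is $\top$ if $m=1$ and $\clash_3(i)$ otherwise. Let $\beta$ be the union of all the $\beta_{i,c,w}$. Our formula is
\begin{equation}\label{eq:phi}
\phi_n=\dirty\lor\dia{A^{\ast}}\bad\lor\Big(\bigwedge L(0)\land\dia{((\neg\dirty)?;\beta)^{\ast}}q\Big).
\end{equation}
It is almost positive. Its size is $O(n^7)$, the main contribution being the $O(n^4)$ summands of $\beta$, each of size $O(n^3)$.

\begin{lemma}\label{lem:meaning}
$x\models^+\phi_n$ iff $x$ is dirty, or a bad state is $A^{\ast}$-reachable from $x$, or a $0$-correct path starts at $x$. Consequently, $\phi_n$ is persistent.
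\end{lemma}
\begin{proof}
Each of the three conditions is preserved when labels grow, so the second claim follows from the first. For the first, assume that $x$ is clean and reaches no bad state. We show that the last disjunct of \eqref{eq:phi} holds at $x$ iff a $0$-correct path starts there.

From left to right, it suffices to prove the following. Let $y$ be a reachable clean state carrying $u$, and let an execution of $\beta_{i,c,w}$ from $y$ be at $z$ after a non-empty prefix $w'$ of $w$. Then $z$ carries $v=u+\bar w'$.

As $y$ is clean and verifies both $p_i^c$ and $p_i^{u(i)}$, we have $c=u(i)$. Hence $z\models^+\fit_i^{v(i)}$. Take $I\in\mathcal{I}$ and put $J=I\cup\{i\}$. Then $z$ verifies $L_J(v')$ for some $v'$ with $v'(i)=v(i)$. Suppose that $v'(j)\neq v(j)$ for some $j\in J$. Then $j\neq i$ and $v'(ij)\neq v(ij)$. Comparing the labels of $y$ and $z$, we find that $y$ verifies $\clash_{|w|}(j)$ and $\clash_{|w|}(ij)$. If $|w|=1$, this makes $y$ dirty. If $|w|>1$, then $y$ also verifies $g=\clash_3(i)$, so $y$ is bad. Both are excluded. Thus $v'$ agrees with $v$ on $J$, and $z\models^+p_I^{v(I)}$.

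From right to left, cut a $0$-correct path at all its clean states. Each piece starts at a clean state $y$ and has only dirty states in its interior. Three consecutive dirty states would give a bad state, so the word $w$ of the piece has length at most $3$. If $|w|=1$, choose any $i$. Otherwise the second state of the piece verifies $\clash_1(i)$ for some $i$, and then $y\models^+\clash_3(i)$. In either case the piece is an execution of $(\neg\dirty)?;\beta_{i,u(i),w}$, where $u$ is the vector that correctness of the path requires at $y$.
\end{proof}

The lower bound takes three steps. The first is to make boxes useless, by allowing every program to wipe the database. For a model $\M$, let $\M^{\circ}$ result by adding a state $o$ with empty label and, for every atomic program, edges to $o$ from all states, including $o$. A state of $\M$ \emph{forces} a formula if it verifies it in $\M^{\circ}$. The formulas verified at $o$ do not depend on $\M$. A \emph{homomorphism} is a map $f$ between models that preserves each $R_a$ and is such that the label of $f(x)$ includes that of $x$.

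\begin{lemma}\label{lem:padding}
Let $x$ be a state of $\M$ and $y$ a state of $\N$.
\begin{enumerate}
\item If $x$ forces a positive formula $[\rho]\theta$, and $y$ forces all of its components that $x$ forces, then $y$ forces $[\rho]\theta$.
\item If a homomorphism from $\M$ to $\N$ sends $x$ to $y$, then $y$ forces every positive formula that $x$ forces.
\end{enumerate}
\end{lemma}
\begin{proof}
If all labels of $\N^{\circ}$ are erased, every state becomes bisimilar to $o$. By Lemma \ref{lem:pospers}, a positive formula verified at $o$ is therefore verified throughout $\N^{\circ}$.

(i) Suppose there is a counterexample to $[\rho]\theta$ at $y$ in $\N^{\circ}$. Replace its state by $x$ up to the first atomic step, and by $o$ from then on. A component that $y$ does not force is not forced by $x$, and a component that is not verified somewhere in $\N^{\circ}$ is not verified at $o$. So the result is a counterexample at $x$ in $\M^{\circ}$.

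(ii) Induction on height. Boxes are handled by (i). For diamonds, extend the homomorphism by $o\mapsto o$ and apply it to a witness. The other cases are immediate.
\end{proof}

The second step provides models on which $\phi_n$ holds and models on which it fails.

\begin{definition}
The \emph{trace} of a walk $u_0,\dots,u_m$ in the cube has states $x_0,\dots,x_m$, with an $a_i$-edge from $x_t$ to $x_{t+1}$ when $u_{t+1}=u_t+e_i$, and no other edges. The label of $x_t$ is $L(u_t)$, with $q$ added if $t=m$.

A \emph{$u$-decoy} is a model that is a finite tree, each edge belonging to one of $a_1,\dots,a_n$, such that
\begin{itemize}
\item[\textup{(D1)}] every state reached from the root by a word $w$ with $|w|\leq3$ has label exactly $L(u+\bar w)$;
\item[\textup{(D2)}] no state is bad;
\item[\textup{(D3)}] no $u$-correct path starts at the root.
\end{itemize}
\end{definition}

By (D1), the root of a decoy verifies no formula $\clash_3(I)$, and the root and its children are clean. Adding $o$ creates no dirty states, bad states or correct paths. So by Lemma \ref{lem:meaning}, the first state of the trace of a walk from $0$ forces $\phi_n$, and the root of a $0$-decoy does not.

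\begin{lemma}\label{lem:decoys}
Decoys can be built in the following ways.
\begin{enumerate}
\item A single state labelled $L(u)$ is a $u$-decoy. So is the tree obtained from finitely many $u$-decoys by identifying their roots.
\item Let $v_0,\dots,v_j$ be a walk in the cube, and let $D_s$ be a $v_s$-decoy with root $z_s$ for $s\leq j$. Take their disjoint union, and add an $a_i$-edge from $z_s$ to $z_{s+1}$ when $v_{s+1}=v_s+e_i$. The resulting tree, the \emph{comb} of $D_0,\dots,D_j$, is a $v_0$-decoy.
\item Suppose also that $j\geq4$, and let $T$ be the trace of a walk that starts at some $v\neq v_j$ and has at least one step. Attach $T$ to the comb by identifying its first state with $z_j$, and give this state the label $L(v_j)\cup L(v)$. The result is a $v_0$-decoy.
\end{enumerate}
\end{lemma}
\begin{proof}
Whether a state is dirty or bad depends only on the subtree below it.

(i) Conditions (D1) and (D3) are clear. The root is not bad by (D1), and the other states keep their subtrees.

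(ii) The subtree below $z_s$ satisfies (D1) for $v_s$, so $z_s$ is not bad. The other states keep their subtrees. A $v_0$-correct path from $z_0$ would end with a $v_s$-correct path from $z_s$ inside some $D_s$, which is impossible.

(iii) Condition (D1) still holds because $j\geq4$. Suppose that the first step of $T$ is $a_i$. The second state of $T$ carries only $v+e_i$, whereas a $v_0$-correct path would require it to carry $v_j+e_i$. So a $v_0$-correct path from $z_0$ stays in the comb, and is $v_0$-correct there too. Now (ii) gives (D3).

For (D2), only the states $z_s$ need to be checked, since the later states of $T$ verify no clash formula. Put $d=v+v_j$. Within three steps, $z_s$ sees only literals from $L(v_s)\cup L(v_s+d)$. Hence $z_s\models^+\clash_3(I)$ implies $d(I)=1$. This cannot hold for all three of $i$, $i'$ and $ii'$, because $d(i)+d(i')+d(ii')=0$. Finally, $z_s$ is clean for $s\leq j-2$, and so is every child of any $z_s$ other than $z_{s+1}$. A path of dirty states starting at some $z_s$ is thus confined to $z_{j-1}$ and $z_j$, and has at most two states.
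\end{proof}

The third step shows that a short program must lose track of the register. Put
\[ K=\lceil 2^{n-2}/(n+1)\rceil-1, \]
and call $\alpha$ \emph{short} if $2\|\alpha\|<(3/2)^K$.

\begin{lemma}[Walk Lemma]\label{lem:walk}
There is a walk $W$ in the cube from $0$ to $0$, with at least one step, that has the following property. Let $\alpha$ be short, let $\nu_0,\dots,\nu_r$ be a walk in $G(\alpha)$, and let $v_0,\dots,v_r$ be obtained from $W$ by writing each entry one or more times. Then $\nu_i=\nu_j$ and $v_i\neq v_j$ for some $i,j$.
\end{lemma}
\begin{proof}
Two nodes suffice to split any set of nodes of a control graph into balanced pieces, while the cube keeps a large component after many deletions. The details are in Appendix \ref{app:walk}.
\end{proof}

Let $\ell=2|W|+4$, where $|W|$ is the number of steps of $W$.

\begin{lemma}\label{lem:main}
Let $u_0,\dots,u_m$ be a concatenation of copies of $W$, and let $T$ be its trace, with states $x_0,\dots,x_m$. Let $\theta$ be a positive formula of height $h$ in which all programs, including those inside tests, are short. If $t+h\ell<m$ and $x_t$ forces $\theta$, then the root of some $u_t$-decoy forces $\theta$.
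\end{lemma}
\begin{proof}
Induction on $h$. If $h=0$, the one-state decoy will do, as $t<m$.

Let $h>0$ and $t\leq s\leq t+\ell$. Then $s+(h-1)\ell<m$, so the IH applies at $x_s$ to the components of $\theta$. By Lemmas \ref{lem:decoys}(i) and \ref{lem:padding}(ii), there is a single $u_s$-decoy $D_s$ whose root $z_s$ forces all the components that $x_s$ forces. By Lemma \ref{lem:padding}(ii), $z_s$ continues to force them when $D_s$ is built into a larger tree.

If $\theta$ is a conjunction or a disjunction, then $D_t$ is as required. By Lemma \ref{lem:padding}(i), the same is true if $\theta$ is a box formula. So let $\theta=\dia{\pi}\theta'$ and fix a witness for it at $x_t$ in $T^{\circ}$.

Suppose first that the witness does not visit $x_{t+\ell}$. Then it visits only states among $x_t,\dots,x_{t+\ell-1},o$. Replacing each $x_s$ by $z_s$ shows that $z_t$ forces $\theta$ in the comb of $D_t,\dots,D_{t+\ell}$. This is a $u_t$-decoy by Lemma \ref{lem:decoys}(ii).

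Otherwise the witness passes through $x_t,\dots,x_{t+\ell}$ in this order. The walk $u_{t+4},\dots,u_{t+\ell}$ has $2|W|$ steps, so it contains a copy of $W$. By the Walk Lemma, the witness contains pairs $(\nu,x_s)$ and $(\nu,x_{s'})$ with the same node $\nu$, where
\[ t+4\leq s<s'\leq t+\ell<m\qquad\text{and}\qquad u_s\neq u_{s'}. \]
Attach the trace $x_{s'},\dots,x_m$ to the comb of $D_t,\dots,D_s$, identifying $x_{s'}$ with $z_s$. By Lemma \ref{lem:decoys}(iii), the result $D$ is a $u_t$-decoy. The states $x_{s'},\dots,x_m,o$ form a generated submodel of $T^{\circ}$. So by Lemma \ref{lem:padding}(ii), each of $x_{s'},\dots,x_m$ forces in $D$ all the positive formulas it forces in $T$. Now follow the witness up to $(\nu,x_s)$, with $z_t,\dots,z_s$ in place of $x_t,\dots,x_s$, and continue with the part of the witness after $(\nu,x_{s'})$. This is a witness for $\theta$ at $z_t$ in $D^{\circ}$.
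\end{proof}

\begin{theorem}\label{thm:succinct}
For $n\geq2$, the formula $\phi_n$ is persistent, almost positive and of size $O(n^7)$. Every positive formula equivalent to it, even on finite models only, contains a program of length at least $\frac12(3/2)^K=2^{\Omega(2^n/n)}$.
\end{theorem}
\begin{proof}
Only the last claim remains. Suppose that $\theta$ is such a formula, of height $h$, and that all its programs are short. Take the trace of a concatenation of copies of $W$ with more than $h\ell$ steps. Its first state forces $\phi_n$ and hence $\theta$. By Lemma \ref{lem:main}, the root of a $0$-decoy forces $\theta$ and hence $\phi_n$. This is impossible.
\end{proof}

A test contributes only $1$ to the length of a program. The bound therefore remains true if repeated subformulas are counted once.

Recall that a Craig interpolant of a valid implication is a \emph{Lyndon interpolant} if an atom occurs in it with a given polarity only when it occurs with that polarity in both the antecedent and the consequent. (Tests in boxes reverse polarity.)

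\begin{corollary}
In classical $\PDL$ there are valid implications of size $O(n^7)$ that have Craig interpolants of size $O(n^7)$, but whose Lyndon interpolants all have size $2^{\Omega(2^n/n)}$.
\end{corollary}
\begin{proof}
Read the literals $\lambda$ of $\phi_n$ as classical atoms, and let $\phi_n'$ result from replacing each of them by a fresh atom $\lambda'$. By persistence,
\[ \Big(\phi_n'\land[A^{\ast}]\bigwedge_{\lambda}(\lambda'\to\lambda)\Big)\to\phi_n \]
is valid, and $\phi_n$ is a Craig interpolant. A Lyndon interpolant contains only unprimed atoms, all with positive polarity. Substituting $\lambda$ for $\lambda'$ shows that it is equivalent to $\phi_n$. Pushing negations inwards makes it positive without changing the lengths of its programs, so Theorem \ref{thm:succinct} applies.
\end{proof}

\section{Undefinability}\label{sec:undefinability}
Proposition \ref{prop:upper} assumes persistence on all models, and the formulas it produces contain tests. In this section we show that it fails for terminating models and for the test-free language, whatever size is allowed.

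A model is \emph{terminating} if it has no infinite path along the relations of atomic programs. We use three atomic programs $a,l,r$ to describe the search for a derivation. The $a$-successors of a goal are the rules applicable to it. The $l$- and $r$-successors of a rule are the candidates for its left and right premise. A goal is an axiom if it verifies $p$, and it has been marked as failed if it verifies $\sneg p$.

\begin{definition}
The set of \emph{derivable} states is the least set that contains every state verifying $p$, and contains $x$ whenever some $a$-successor of $x$ has both an $l$-successor and an $r$-successor in the set.
\end{definition}

Put $\sigma=a;(l\cup r)$ and
\begin{align*}
\omega &= \dia{\sigma^{\ast};a}([l]\sneg p\land[r]\sneg p),\\
\gamma &= a;\big((([r]\sneg p)?;r)\cup((\neg[r]\sneg p)?;l)\big),\\
\psi &= \omega\lor[\sigma^{\ast}](\sneg p\lor\dia{\gamma^{\ast}}p).
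\end{align*}
The formula $\psi$ is almost positive. Unless $\omega$ holds, $\gamma$ pursues one premise of a rule and accepts the other by default, on the ground that some candidate for it has not been marked as failed. The next lemma says that $\psi$ then expresses a closed-world condition: every underivable goal has been marked.

\begin{lemma}\label{lem:cwa}
In a terminating model, $x\models^+\psi$ iff $x\models^+\omega$ or every state $\sigma^{\ast}$-reachable from $x$ verifies $\sneg p$ or is derivable. Consequently, $\psi$ is persistent on terminating models.
\end{lemma}
\begin{proof}
Every derivable state verifies $\dia{\gamma^{\ast}}p$, by induction on derivability: whichever of $l$ and $r$ the tests select, a derivable successor is available. This proves the right-to-left implication.

Conversely, let $x$ verify $\psi$ but not $\omega$. It suffices to show that every $\sigma^{\ast}$-reachable $y$ that verifies $\dia{\gamma^{\ast}}p$ is derivable. As the model is terminating, we may assume this for all $\sigma$-successors of $y$. If $y\models^+p$, we are done. Otherwise $\gamma$ leads from $y$, through an $a$-successor $g$, to a state $z$ verifying $\dia{\gamma^{\ast}}p$. If the second step is $l$, then $g\not\models^+[r]\sneg p$. If it is $r$, then $g\models^+[r]\sneg p$, and so $g\not\models^+[l]\sneg p$ because $x\not\models^+\omega$. In either case the other one of $l,r$ leads from $g$ to a state $z'$ that does not verify $\sneg p$. By the second disjunct of $\psi$, $z'$ verifies $\dia{\gamma^{\ast}}p$. Both $z$ and $z'$ are derivable by the IH, and so $y$ is derivable.

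Persistence follows, since $\omega$ is positive and derivable states remain derivable when labels grow.
\end{proof}

To show that $\psi$ has no positive equivalent, we use a labelled variant of the and--or trees familiar from undefinability proofs for tree logics (see \cite{BSW}). The model $\mathcal{B}$ has goals $t_h,f_h,f'_h$ and rules $g_h,g_h^l,g_h^r$ for all $h\geq0$. The label of $t_0$ is $\{p\}$, the label of each $f_h$ is $\{\sneg p\}$, and all other labels are empty. The edges are as follows:
\begin{itemize}
\item $t_{h+1}$ has $a$-edges to $g_h$, $g_h^l$ and $g_h^r$;
\item $f_{h+1}$ and $f'_{h+1}$ have $a$-edges to $g_h^l$ and $g_h^r$;
\item each of $g_h,g_h^l,g_h^r$ has an $l$-edge and an $r$-edge to $f_h$;
\item for $d\in\{l,r\}$, both $g_h$ and $g_h^d$ have a $d$-edge to $t_h$.
\end{itemize}

\begin{lemma}\label{lem:game}
Let $\theta$ be positive and of height at most $h$. In $\mathcal{B}$,
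\begin{enumerate}
\item if $t_{h+1}$ verifies $\theta$, then so do $f_{h+1}$ and $f'_{h+1}$;
\item if $g_h$ verifies $\theta$, then so do $g_h^l$ and $g_h^r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Induction on the height of $\theta$, for all $h$ at once. Let $x$ be $t_{h+1}$ or $g_h$, and let $y$ be one of the states it is compared with. The label of $x$ is empty, which settles the case of literals. Constants, conjunctions and disjunctions are immediate.

For each atomic program, every successor of $y$ is a successor of $x$. A counterexample to a box formula at $y$ thus becomes one at $x$ if $y$ is replaced by $x$. The tests made before the first step, and the final formula if there is no step, are taken care of by the IH.

Let $\theta$ be a diamond formula. Then $h\geq1$, and the IH applies to the components both with $h$ and with $h-1$. A witness at $x$ follows a path in $\mathcal{B}$. It suffices to find a path from $y$ with the same atomic programs, each of whose states verifies all the components verified by the corresponding state of the given path.

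In (i), replace the first state by $y$. If the second state is $g_h$, replace it by $g_h^d$, where $d$ is the next program on the path (either one, if the path ends there). Keep the rest of the path. This is possible because $g_h$ and $g_h^d$ have the same $d$-successors.

In (ii), replace the first state by $y$. If the second state is $t_h$, treat the path from $t_h$ onwards as in the previous paragraph, with $h-1$ for $h$, so that it starts at $f_h$. Otherwise keep the rest of the path. This is possible because $y$ has both an $l$-edge and an $r$-edge to $f_h$.
\end{proof}

\begin{theorem}\label{thm:terminating}
The almost positive formula $\psi$ is persistent on terminating models, but no positive formula is equivalent to it on finite trees.
\end{theorem}
\begin{proof}
By induction on $h$, each $t_h$ is derivable and no $f_h$ or $f'_h$ is. Every rule has some $t_h$ as a successor, so no goal verifies $\omega$. By Lemma \ref{lem:cwa}, $t_{h+1}$ verifies $\psi$, since the only underivable goals it reaches are the $f_j$. The state $f'_{h+1}$ does not verify $\psi$, being underivable and unmarked. By Lemma \ref{lem:game}, no positive formula of height at most $h$ agrees with $\psi$ at both states. Each of the two states generates a finite acyclic submodel, which unravels into a finite tree.
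\end{proof}

We turn to the test-free language. Tests are known to add expressive power to $\PDL$ \cite{BP}. The next theorem shows that a formula without tests may need them in order to be made positive.

\begin{theorem}\label{thm:testfree}
There is a test-free, almost positive formula that is persistent on all models but is not equivalent to any test-free positive formula.
\end{theorem}
\begin{proof}
Put $\eta=\dia{a^{\ast}}q$, $\zeta=\dia{a^{\ast}}(q\land\dia{a}\eta)$ and
\[ \xi=\zeta\lor\Big(\eta\land[a^{\ast}]\big(\neg\dia{a}\eta\lor(p\land[a]\eta)\big)\Big). \]
For persistence, we show that $\xi$ is equivalent to the positive formula
\[ \xi'=\zeta\lor[((\neg q)?;a)^{\ast}]\big(q\lor(p\land\eta)\big). \]
Assume $x\not\models^+\zeta$. Then $\dia{a}\eta$ and $\eta\land\neg q$ hold at the same states among those $a^{\ast}$-reachable from $x$.

Let $x\models^+\xi$. Then $x$ verifies $\eta$, and every reachable state verifying $\eta\land\neg q$ verifies $p\land[a]\eta$. So $\eta$ holds all along any execution of $((\neg q)?;a)^{\ast}$ from $x$, and the last state verifies $q$ or $p\land\eta$. Conversely, let $x\models^+\xi'$. Then $x\models^+\eta$. If a reachable $y$ verifies $\dia{a}\eta$, then so does every state on an $a$-path from $x$ to $y$, and none of these verifies $q$. Hence $y$ and all its $a$-successors verify $q\lor(p\land\eta)$. It follows that $y\models^+p\land[a]\eta$.

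Now consider models on $\mathbb{N}$ in which every atomic program denotes the successor relation and the labels are given by a finite set $F$ of pairs (state, literal). For test-free $\alpha$, there is a set $\Lambda_\alpha\subseteq\mathbb{N}$ such that $R_\alpha xy$ iff $y-x\in\Lambda_\alpha$. We claim that each test-free positive $\theta$ has a bound $N_\theta$ such that, whenever $x$ verifies $\theta$ under $F$, it does so under a subset of $F$ with at most $N_\theta$ elements.

This follows by induction, using Lemma \ref{lem:pospers}. Take $1$ for literals and constants, the sum of the two bounds for $\land$ and $\lor$, and $N_\theta$ for $\dia{\alpha}\theta$. For $[\alpha]\theta$ with $\Lambda_\alpha$ finite, take $|\Lambda_\alpha|\cdot N_\theta$. If $\Lambda_\alpha$ is infinite and $x\models^+[\alpha]\theta$, then $\theta$ holds at a state beyond all the labelled ones. Then $\theta$ and $[\alpha]\theta$ hold everywhere under the empty labelling, so $0$ is a bound.

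No such bound exists for $\xi$. For every $m$, it holds at $0$ under the set $\{(0,p),\dots,(m-1,p),(m,q)\}$ and under none of its proper subsets.
\end{proof}

\section{Conclusion}
We asked whether the classical negation of $\BPDL$ is of any use in expressing properties that respect Belnap's information order. Over all models it can be eliminated, but eliminating one occurrence may cost two exponentials. Our upper and lower bounds agree up to a polynomial in the top exponent. Over terminating models, and in the test-free language, elimination may be impossible. Thus there is a reason to base a Belnapian dynamic logic on $\mathbf{BK}$ even if all the specifications of interest are persistent.

Several questions remain. The proof of Theorem \ref{thm:succinct} relies on branching and on the presentation of programs as regular expressions, and we do not know whether the gap survives on deterministic models or with programs given by automata. Theorem \ref{thm:terminating} raises the question whether finitely many further monotone operators would capture persistence on terminating models. It would also be good to know whether one can decide if a given formula has a positive equivalent on those models.

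\appendix
\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}
We run Pratt's elimination of types \cite{Pratt} on pairs, and attach a separating formula to each eliminated pair, as in elimination proofs of interpolation \cite{BCV}. The use of earlier separators as tests inside an iteration comes from Borzechowski's method \cite{BGHRTV}.

\subsection{Types}
Let $\phi$ be persistent and of size $n$. With a linear increase in size, write it in terms of literals, $\bot$, $\neg$, $\land$ and diamonds. Let $\Sigma$ be the set of its subformulas, including those inside tests, with literals treated as atomic. The \emph{type} of a state $x$ consists of
\begin{itemize}
\item the formulas in $\Sigma$ that $x$ verifies;
\item the pairs $(\dia{\alpha}\chi,\nu)$, with $\dia{\alpha}\chi\in\Sigma$ and $\nu$ a node of $G(\alpha)$, such that a run leads from $(\nu,x)$ to some $(\nout(\alpha),y)$ with $y\models^+\chi$.
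\end{itemize}
A \emph{type} is the type of some state of some model. There are $2^{O(n)}$ types. Write $t\to_a t'$ if some model has an $a$-edge from a state of type $t$ to a state of type $t'$.

A \emph{type path} is a sequence $r_0b_1r_1\dots b_mr_m$ with $r_{i-1}\to_{b_i}r_i$. It \emph{fulfils} $\dia{\alpha}\chi\in\Sigma$ if $\chi\in r_m$ and $\alpha$ has a run along it from $\nin(\alpha)$ at position $0$ to $\nout(\alpha)$ at position $m$. Here a test $\tau?$ succeeds at position $i$ iff $\tau\in r_i$. We need three facts.
\begin{itemize}
\item[(F1)] If $x$ verifies $\dia{\alpha}\chi\in\Sigma$, then the types along some path from $x$ fulfil it. Take the path followed by a witness.
\item[(F2)] If a type path fulfils $\dia{\alpha}\chi$, then $\dia{\alpha}\chi\in r_0$. Indeed, backward induction along the run shows that $(\dia{\alpha}\chi,\nu)\in r_i$ whenever the run is at node $\nu$ in position $i$. For an atomic step, use an edge realising $r_{i-1}\to_{b_i}r_i$. For any other step, use a state of type $r_i$.
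\item[(F3)] The type paths from a given type that fulfil $\dia{\alpha}\chi$ are described by a regular expression of size $2^{2^{O(n)}}$, whose letters are types and atomic programs of $\alpha$. For they are accepted by an automaton with $2^{O(n)}$ states, which stores the current node and type and the program just read. State elimination gives the expression.
\end{itemize}

\subsection{Elimination}
A \emph{separator} for $(t,t')$ is a positive formula verified by all states of type $t$ and by no state of type $t'$. We maintain a set $P$ of pairs of types, together with a separator $\theta_{t,t'}$ for each pair outside $P$. Initially $(t,t')\in P$ iff every literal in $t$ is in $t'$. The other pairs are separated by literals.

A \emph{$P$-path} is an alternating sequence of pairs from $P$ and atomic programs whose left and right projections are type paths. A pair $(t,t')\in P$ is \emph{left-defective} if some diamond formula in $t$ is not fulfilled by the left projection of any $P$-path from $(t,t')$. \emph{Right-defective} pairs are defined in the same way, using $t'$ and right projections. We remove defective pairs one at a time, and supply separators as follows.

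Suppose that $(t,t')$ is left-defective because of $\dia{\alpha}\chi\in t$. For each type $r$, put
\[ \lambda_r=\bigwedge\{\theta_{r,r'}\mid(r,r')\notin P\}. \]
States of type $r$ verify $\lambda_r$, and if a state of type $r'$ verifies $\lambda_r$, then $(r,r')\in P$. Take the expression given by (F3) for $t$ and $\dia{\alpha}\chi$, and turn it into a program $\pi$ by replacing each letter $r$ with $\lambda_r?$. (Constant tests stand for the empty word and the empty language.) By (F1), all states of type $t$ verify $\dia{\pi}\top$. Suppose that a state $y_0$ of type $t'$ does. Then there are a fulfilling type path $r_0b_1\dots b_mr_m$ from $t$ and a path $y_0b_1\dots b_my_m$ with $y_i\models^+\lambda_{r_i}$. Pairing $r_i$ with the type of $y_i$ gives a $P$-path from $(t,t')$, contrary to the choice of $\dia{\alpha}\chi$. So $\dia{\pi}\top$ is a separator.

Suppose that $(t,t')$ is right-defective because of $\dia{\alpha}\chi\in t'$. Put
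\[ \kappa_{r'}=\bigvee\{\theta_{r,r'}\mid(r,r')\notin P\}. \]
States of type $r'$ verify $\neg\kappa_{r'}$, and if a state of type $r$ does, then $(r,r')\in P$. Obtain $\rho$ from the expression for $t'$ and $\dia{\alpha}\chi$ by replacing each $r'$ with $(\neg\kappa_{r'})?$. As before, $\dia{\rho}\top$ is verified by all states of type $t'$ and by none of type $t$. So the positive formula $[\rho]\bot$ is a separator.

When no defective pair is left, make $P$ into a frame, with an $a$-edge from $(t,t')$ to $(r,r')$ iff $t\to_a r$ and $t'\to_a r'$. Labelling $(t,t')$ by the literals in $t$, or by those in $t'$, gives models $\M\sqsubseteq\M'$. By induction on $\chi\in\Sigma$, the state $(t,t')$ verifies $\chi$ in $\M$ iff $\chi\in t$, and in $\M'$ iff $\chi\in t'$. For diamonds, one direction is (F2) and the other is the absence of defects. Since $\phi$ is persistent, no pair with $\phi\in t$ and $\phi\notin t'$ is left in $P$. Hence $\phi$ is equivalent to
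\[ \bigvee_{t\,:\,\phi\in t}\ \bigwedge_{t'\,:\,\phi\notin t'}\theta_{t,t'}. \]
There are $2^{O(n)}$ removals, and each multiplies the greatest size of a separator by at most $2^{2^{O(n)}}$. The final size is therefore $2^{2^{O(n)}}$. \qed

\section{Proof of the Walk Lemma}\label{app:walk}
\subsection{Cutting control graphs}
Let $X$ be a non-empty set of nodes of $G(\alpha)$. We show that there are two nodes such that any walk in $G(\alpha)$ avoiding them meets at most $\frac23|X|$ elements of $X$.

For a part $\beta$, let $Q(\beta)$ be the set of nodes of $\beta$ and of the parts inside it. Choose an innermost $\beta$ with $|X\cap Q(\beta)|>\frac13|X|$, and take the nodes $\nin(\beta)$ and $\nout(\beta)$. Every edge between $Q(\beta)$ and its complement has one of them as an endpoint. So a walk avoiding both stays either outside $Q(\beta)$, or within the sets $Q(\gamma)$ of the at most two immediate parts $\gamma$ of $\beta$. By the choice of $\beta$, each of these two regions contains at most $\frac23|X|$ elements of $X$.

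\subsection{Cutting the cube}
Let $Z$ be a set of at most $2K$ vertices of the cube. We show that the cube without $Z$ has a connected component $H(Z)$ with more than $2^{n-1}$ vertices.

For an ordered pair $(u,v)$ and $0\leq i\leq n$, consider the vector that agrees with $v$ in the first $i$ coordinates and with $u$ in the others. These vectors connect $u$ to $v$. For each $i$, a given vertex arises in this way from exactly $2^n$ pairs. So at most $2K(n+1)2^n<2^{2n-1}$ of the $2^{2n}$ connections meet $Z$. Hence some $u$ is connected outside $Z$ to more than $2^{n-1}$ vertices.

A component of this size is unique. It follows that $H(Z')\subseteq H(Z)$ whenever $Z\subseteq Z'$ and $|Z'|\leq 2K$.

\subsection{The walk}
For $0\leq j\leq K$ and $|Z|\leq2(K-j)$, we define a walk $W_j(Z)$ inside $H(Z)$. Let $W_0(Z)$ be a single vertex of $H(Z)$. Let $W_{j+1}(Z)$ be a walk in $H(Z)$ that contains $W_j(Z')$ as a contiguous segment for every $Z'\supseteq Z$ with $|Z'|\leq|Z|+2$. It exists because $H(Z)$ is connected and includes each $H(Z')$. Let $W$ be any walk from $0$ to $0$, with at least one step, that contains $W_K(\emptyset)$.

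Let $\alpha$ and $(\nu_0,v_0),\dots,(\nu_r,v_r)$ be as in the lemma, and suppose that each node is paired with at most one vertex. We prove by induction on $j$ that a contiguous segment of this sequence whose vertices spell $W_j(Z)$, up to repetitions, contains at least $(3/2)^j$ distinct nodes.

This is clear for $j=0$. Consider a segment spelling $W_{j+1}(Z)$, and let $X$ be its set of nodes. Take the two nodes that cut $X$ as above, and let $Z'$ be $Z$ together with the at most two vertices paired with them. The segment contains a segment spelling $W_j(Z')$. The latter avoids $Z'$, and so it avoids the two nodes. It therefore contains at most $\frac23|X|$ distinct nodes, and by the IH it contains at least $(3/2)^j$. Hence $|X|\geq(3/2)^{j+1}$.

For $j=K$ and $Z=\emptyset$, we find that $G(\alpha)$ has at least $(3/2)^K$ nodes. But it has $2\|\alpha\|$ nodes and $\alpha$ is short, a contradiction. \qed

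\end{document}
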